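# An $s\log d/n$ Oracle Inequality for Belief Networks with Bounded Activations and Weights, and Any Number of Variational Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $\ell_1$-penalized variational estimation of a nonlinear Gaussian belief network with $d$ parameters, of which $s$ are nonzero. Each observation may have its own variational distribution, optimized over any family that contains the standard Gaussian. The resulting loss is nonconvex and need not be differentiable. We assume a bounded activation, sub-Gaussian coordinates, known diagonal noise precisions, and a restricted margin condition around boundedly many optima, up to symmetry. The parameter set must be $\ell_1$-bounded and well conditioned, and must contain these unconstrained optima. Global minimizers then have excess risk $O(s\log(d\log n)/n)$, with no further dependence on depth, width or the number of variational parameters beyond the margin constant. The proof gives a one-sided linear expansion of the empirical process without assuming smoothness of the loss or its mean. For large enough $n$, one refitting step removes the radius of the parameter set from the bound.

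**Keywords:** belief networks, graphical models, variational inference, Lasso, oracle inequality, nonsmooth M-estimation.

## 1 Formulation

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent observations with law $P$ and empirical measure $P_n$. We describe their dependence by the network of Frey and Hinton (1999), with correlated noise in the visible layer:

$$
\begin{aligned}
x&=B_1^T\varphi(h_1)+e, & e&\sim\mathcal N_p(0,\Omega^{-1}),\\
h_{l-1}&=B_l^T\varphi(h_l)+\epsilon_{l-1}, & \epsilon_{l-1}&\sim\mathcal N(0,I),\quad 2\le l\le L,\\
h_L&\sim\mathcal N(0,I).
\end{aligned}
$$

The activation $\varphi$ acts coordinatewise, and the diagonal of $\Omega$ is known. The parameter $\theta=(\beta,\omega)\in\mathbb R^d$ lists the entries $\beta$ of $B_1,\dots,B_L$ and the entries $\omega$ of $\Omega$ above the diagonal. Write $p_\theta(x,h)$ for the joint density and $\pi$ for the standard Gaussian law of $h=(h_1,\dots,h_L)$. The law $P$ need not belong to the model.

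### 1.1 Objective function

Take a family $\mathcal Q$ of laws for $h$ and a finite cost $\mathcal C(q)\ge \mathrm{KL}(q\|\pi)$. The **free** variational loss is

$$
\bar l(x;\theta)=\inf_{q\in\mathcal Q}\Big\{\mathbb E_q\log\frac{\pi(h)}{p_\theta(x,h)}+\mathcal C(q)\Big\}. \tag{1.1}
$$

With $\mathcal C=\mathrm{KL}$, product Gaussians give the mean-field method, and the family of all laws gives the exact negative log-likelihood. Larger costs accommodate hierarchical bounds (Ranganath et al., 2016).

The **shared** loss $\bar l(x;\theta,\vartheta)$ is the expression in braces at a single law $q_\vartheta$, used for all observations, with a cost depending on $\vartheta$. Put $\eta=(\theta,\vartheta)$, where $\vartheta$ is absent in the free case. The estimator is any

$$
\hat\eta\in\arg\min_{\eta\in\Theta}\{P_n\bar l(\cdot;\eta)+\mathrm{pen}(\theta)\},\qquad \mathrm{pen}(\theta)=\rho_1\|\beta\|_1+\rho_2\|\omega\|_1. \tag{1.2}
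$$

Our starting point is an untitled manuscript (Anonymous, n.d.), called the source below. It introduces the mean-field objective, but its Theorems 2.1 and 2.2 concern one hidden layer and a shared family with $6K$ parameters. They state an excess risk of order

$$
s\,(K\log^2 n+\log^4 n\,\log d)/n. \tag{1.3}
$$

The entropy bound used there passes from an $\ell_1$-Lipschitz estimate to Euclidean covers. A gradient bound alone cannot justify this, since uniform convergence of $\ell_1$-Lipschitz losses can require $n\gtrsim d$ (Feldman, 2016). We do not use that argument.

The scheme of proof comes from Städler et al. (2010) and Feng and Simon (2017). The extra powers of $\log n$ were removed by van de Geer (2013) for losses with a fixed number of linear predictors, while her result for general nonlinear losses excludes $d>n$. The high-dimensional uniform bounds of Mei et al. (2018) and Beyhum and Portier (2022) also rely on a linear index. Zekhnini et al. (2026) allow nonsmooth losses, at a rate linear in the dimension. For variational estimators, Westling and McCormick (2019) give fixed-dimensional asymptotics under smoothness assumptions, and the bound of Tang and Yang (2021) involves the complexity of the encoder.

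Under Conditions 1–3 below, we replace (1.3) by $s\log(Nd\log n)/n$ at every depth and for both losses. Here $N$ counts optima up to symmetry. The shared case is short. The main result is the free case, for which we know of no earlier fast rate that is logarithmic in $d$.

Arguments for smooth losses do not apply to (1.1), even for Gaussian $\mathcal Q$. To see this, take one visible unit, one hidden unit, $\Omega=1$, weight $b$ and $\varphi(h)=1\{h>5\}$. Up to a term free of $b$, the loss is $-\Psi(bx-b^2/2)$, where

$$\Psi(y)=\max_q\{y\,q(h>5)-\mathrm{KL}(q\|\pi)\}.$$

Testing with $\pi$ and $\mathcal N(6,1)$ gives $\Psi(y)\ge\max(0,3y/4-18)$ for $y\ge0$. If the convex function $\Psi$ were differentiable, its slope would be $1/2$ at some $y>0$. The maximizer there would have mean $5$, so $\Psi(y)\le y/2-25/2$. This forces both $y\ge25$ and $y\le22$.

## 2 Theoretical properties

Let $\Theta_0$ be a set of $N$ minimizers of $P\bar l$ over $\Theta$. Each has at most $s_\beta$ nonzero weights and $s_\omega$ nonzero entries in $\omega$. Put $s=1\vee(s_\beta+s_\omega)$, $\rho=\rho_1\wedge\rho_2$, and

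$$
\mathcal E(\eta)=P\bar l(\cdot;\eta)-\min_\Theta P\bar l,\qquad V_n(\eta)=(P-P_n)\bar l(\cdot;\eta).
$$

A *symmetry* is a signed permutation of coordinates that preserves $\Theta$, the loss and the penalty. Relabelling hidden units is the usual example.

**Condition 1.** For each $\eta\in\Theta$, after applying a symmetry to it, there is $\eta_0\in\Theta_0$ such that, with $S$ the support of $\theta_0$,

$$
\mathrm{pen}(\theta_{S^c})\le3\,\mathrm{pen}(\theta_S-\theta_0)+\rho\|\vartheta-\vartheta_0\|_2
\ \Longrightarrow\ 
\|\theta_S-\theta_0\|_2^2+\|\vartheta-\vartheta_0\|_2^2\le C_0^2\,\mathcal E(\eta). \tag{2.1}
$$

The source takes Conditions 1–3 of Feng and Simon (2017), whose role is to provide a restricted margin inequality of this kind. We assume only the inequality.

**Theorem 2.1.** *For $\lambda_0>0$, let $\mathcal T$ be the event that*

$$
V_n(\eta)-V_n(\eta_0)\le\tfrac12\mathcal E(\eta)+\lambda_0\big(\|\theta-\theta_0\|_1+\|\vartheta-\vartheta_0\|_2\big)+\lambda_0^2 \tag{2.2}
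$$

*for all $\eta\in\Theta$ and $\eta_0\in\Theta_0$. Suppose $\rho\ge4\lambda_0$ and Condition 1 holds. On $\mathcal T$, after a symmetry and for some $\eta_0\in\Theta_0$,*

$$
\mathcal E(\hat\eta)+\mathrm{pen}(\hat\theta-\theta_0)\le16\,C_0^2\big(\rho_1^2s_\beta+\rho_2^2s_\omega+\lambda_0^2\big)+4\lambda_0^2 .
$$

*For the free loss, $\mathcal E(\hat\theta)\le3\,\mathrm{pen}(\theta_0)+2\lambda_0^2$ holds on $\mathcal T$ even without Condition 1.*

*Proof of Theorem 2.1.* Choose the symmetry and $\eta_0$ from Condition 1. Set

$$a_1=\mathrm{pen}(\hat\theta_S-\theta_0),\qquad a_2=\mathrm{pen}(\hat\theta_{S^c}),\qquad a_3=\lambda_0\|\hat\vartheta-\vartheta_0\|_2,$$

and write $\mathcal E=\mathcal E(\hat\eta)$. By (1.2),

$$\mathcal E+\mathrm{pen}(\hat\theta)\le V_n(\hat\eta)-V_n(\eta_0)+\mathrm{pen}(\theta_0).$$

Apply (2.2) and $\lambda_0\|\cdot\|_1\le\mathrm{pen}(\cdot)/4$. The triangle inequality gives the last assertion of the theorem, and splitting over $S$ and $S^c$ gives

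$$
\tfrac12\mathcal E+\tfrac34a_2\le\tfrac54a_1+a_3+\lambda_0^2. \tag{2.3}
$$

**Case I.** The premise of (2.1) fails. Then $a_2>3a_1+4a_3$, so (2.3) yields $\mathcal E/2+a_2/3\le\lambda_0^2$. Hence $\mathcal E+a_1+a_2\le4\lambda_0^2$.

**Case II.** The premise holds. Let $\Lambda^2=\rho_1^2s_\beta+\rho_2^2s_\omega+\lambda_0^2$. By Cauchy–Schwarz, $a_1+a_3\le C_0\Lambda\sqrt{\mathcal E}$. Adding $3a_1/4$ to (2.3) gives

$$
\tfrac12\mathcal E+\tfrac34(a_1+a_2)\le2C_0\Lambda\sqrt{\mathcal E}+\lambda_0^2\le\tfrac14\mathcal E+4C_0^2\Lambda^2+\lambda_0^2 ,
$$

and the claim follows. □

Unlike the event in the source, $\mathcal T$ is one-sided and contains the offset $\mathcal E/2$, as in Liang et al. (2015). We use both features to handle the corners of (1.1). Write $\mathbb B(r)$ for the closed $\ell_1$-ball of radius $r$ about $0$, and fix $A,R\ge1$.

**Condition 2.** The activation is measurable with $|\varphi|\le1$. For every $b$, $P\exp(x_b^2/A^2)\le2$ and $\Omega_{bb}\le A$. Every element of $\Theta$ has $\theta\in\mathbb B(R)$ and $\Omega\succeq I/A$.

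**Condition 3.** For the free loss, some $q^\circ\in\mathcal Q$ has $\mathcal C(q^\circ)\le A$, and each $\theta_0\in\Theta_0$ minimizes $P\bar l$ over $\{\theta\in\mathbb B(3R):\Omega\succ0\}$. For the shared loss, $m(\vartheta)=\mathbb E_{q_\vartheta}\varphi(h_1)$ satisfies $\|m(\vartheta)-m(\vartheta')\|_\infty\le A\|\vartheta-\vartheta'\|_2$.

The free part holds whenever $\pi\in\mathcal Q$, $\mathcal C=\mathrm{KL}$, and $\Theta_0$ consists of unconstrained minimizers. The shared part holds for the source's Gaussian mixture hierarchy, with $A$ independent of $K$, if the mixture weights are written in logits and the component scales are bounded below.

From now on, $C$ denotes constants that depend only on $A$ and $R$.

**Theorem 2.2.** *Assume Conditions 2 and 3. Let $n\ge3$, $t\ge1$, and*

$$\kappa=t+\log(4Nd\log n)\le n,\qquad \tau=\sqrt{\kappa/n}.$$

*With probability at least $1-e^{-t}$, the following statements hold.*

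*(a) For the chosen loss, free or shared, $\mathcal T$ occurs with $\lambda_0=C\tau$.*

*(b) For the free loss, for all $\theta\in\Theta$ and $\theta_0\in\Theta_0$, with $r=\|\theta-\theta_0\|_1+\tau$,*

$$
V_n(\theta)-V_n(\theta_0)\le\zeta^T(\theta-\theta_0)+Cr^{1/8}\big\{\tau r+(\tau r)^{3/4}\mathcal E(\theta)^{1/4}\big\}, \tag{2.4}
$$

$$
\|\zeta\|_\infty\le\sqrt2\,\sigma\tau+C\tau^2 .
$$

*Here $\zeta_j=(P-P_n)\partial_j\bar l(\cdot;\theta_0)$ and $\sigma^2=1\vee\max_{j,\theta_0}\mathrm{Var}\,\partial_j\bar l(x;\theta_0)$. These partial derivatives exist $P$-almost surely, and $\sigma\le C$.*

Under Conditions 1–3, the choice $\rho_1=\rho_2=4\lambda_0$ therefore gives, with probability at least $1-e^{-t}$,

$$
\mathcal E(\hat\eta)\le C\,(1+C_0^2s)\,\frac{t+\log(4Nd\log n)}{n}. \tag{2.5}
$$

*Proof of Theorem 2.2.* Write $D=P-P_n$, and let $\|\cdot\|_{P,m}$ be the $L^m(P)$ norm. We use three standard inequalities.

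- **Entropy inequality.** $\mathbb E_qw\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^w$ (Boucheron et al., 2013, Chapter 4).
- **Bernstein's inequality.** If $P|w|^m\le m!\,Vb^{m-2}/2$ for all integers $m\ge2$, then each of $\pm Dw$ exceeds $\sqrt{2Vu/n}+bu/n$ with probability at most $e^{-u}$ (ibid., Theorem 2.10).
- **Lower tail inequality.** If $w\ge0$, then $Dw$ exceeds $\|w\|_{P,2}\sqrt{2u/n}$ with probability at most $e^{-u}$ (Maurer, 2003).

**Part I: The shared loss.** Terms free of $x$ or free of $\eta$ cancel in $V_n(\eta)-V_n(\eta_0)$. What remains of the loss is

$$\sum_{b<b'}\omega_{bb'}x_bx_{b'}-x^T\Omega B_1^Tm(\vartheta).$$

The functions $x_b$ and $x_bx_{b'}$ number at most $d$. By Bernstein's inequality, all their deviations are at most $C\tau$ with probability at least $1-e^{-t}$. The absolute column sums of $\Omega$ are at most $A+R$, and $\|m\|_\infty\le1$. Hence, between $\eta_0$ and $\eta$, the vector $\Omega B_1^Tm(\vartheta)$ changes by at most $C(\|\theta-\theta_0\|_1+\|\vartheta-\vartheta_0\|_2)$ in $\ell_1$ norm. This proves (a) for the shared loss. The rest of the proof concerns the free loss.

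**Part II: Structure of the free loss.** With $e=x-B_1^T\varphi(h_1)$, define

$$
T(x,h;\theta)=\tfrac12e^T\Omega e-\tfrac12\sum_b\Omega_{bb}x_b^2+\sum_{l=2}^L\Big\{\tfrac12\|B_l^T\varphi(h_l)\|_2^2-h_{l-1}^TB_l^T\varphi(h_l)\Big\},
$$

$$
\Phi(q;\theta)=\mathbb E_qT(x,h;\theta)+\mathcal C(q),\qquad f(x;\theta)=\inf_{q\in\mathcal Q}\Phi(q;\theta),\qquad \chi(\theta)=-\tfrac12\log\det\Omega .
$$

Then $\bar l=f+\chi$ up to a term free of $\theta$, so $V_n(\theta)-V_n(\theta_0)=Df(\theta)-Df(\theta_0)$. We often suppress $x$ and $h$. The definition of $f$ does not require $\Omega\succ0$, and we use it on all of $\mathbb B(3R)$. It is upper semicontinuous in $x$, hence measurable.

Split $T=U+\theta^T\psi(h)$, where $\psi_j=-\varphi(h_{l,a})h_{l-1,b}$ if $j$ indexes $(B_l)_{ab}$ with $l\ge2$, and $\psi_j=0$ otherwise. Since $\mathbb E_\pi e^{\psi_j^2/4}\le\sqrt2$, the entropy inequality gives

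$$
\mathbb E_q\psi_j^2\le4(\mathrm{KL}(q\|\pi)+1). \tag{2.6}
$$

Define envelopes $g_j=1+x_b^2+x_{b'}^2$ for the coordinate $\omega_{bb'}$, $g_j=1+x_b^2$ for $(B_1)_{ab}$, and $g_j=1$ otherwise. Each has sub-exponential norm at most $C$. Put $g[y]=\sum_j|y_j|g_j$.

The three kinds of partial derivative of $U$ are $e_be_{b'}$, $-\varphi(h_{1,a})(\Omega e)_b$ and $\varphi(h_{l,a})(B_l^T\varphi(h_l))_b$. As $|e_b|\le|x_b|+3R$,

$$
|\partial_jU(y)|\le C(g_j+g[y]),\qquad y\in\mathbb B(3R). \tag{2.7}
$$

Let an increment $\xi$ have matrix components $\xi_\Omega,\xi_1,\dots,\xi_L$. With $e$ evaluated at $y$, define the linear map

$$M_y\xi=\big(\xi_\Omega e,\ \xi_1^T\varphi(h_1),\dots,\xi_L^T\varphi(h_L)\big).$$

Its $j$th column has squared norm at most $Cg_j$. With $w=\xi_1^T\varphi(h_1)$, the first-order Taylor remainder of $T$ at $y$ is exactly

$$\tfrac12w^T(\Omega+\xi_\Omega)w-w^T\xi_\Omega e+\tfrac12\sum_{l\ge2}\|\xi_l^T\varphi(h_l)\|_2^2 .$$

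Thus, for $y\in\mathbb B(3R)$ and $\|\xi\|_1\le2R$,

$$
|T(y+\xi)-T(y)-\xi^T\nabla T(y)|\le C\|M_y\xi\|_2^2,\qquad \|M_y\xi\|_2^2\le C\|\xi\|_1\,g[\xi]. \tag{2.8}
$$

**Lemma 2.3.** *Let $y,y'\in\mathbb B(3R)$. Then $f(y)$ is finite, and every $q$ with $\Phi(q;y)\le f(y)+1$ has $\mathrm{KL}(q\|\pi)\le C(1+g[y])$. Moreover,*

$$
|f(y)-f(y')|\le C\big\{g[y-y']+\|y-y'\|_1(1+g[y]+g[y'])\big\}. \tag{2.9}
$$

*For $\theta\in\Theta$, the mean $F=Pf$ satisfies*

$$
F(\theta)-F(y)\le\mathcal E(\theta)+\nabla\chi(\theta)^T(y-\theta)+C\|y-\theta\|_2^2. \tag{2.10}
$$

*Proof of Lemma 2.3.* Since $U(0)=0$, (2.7) gives $|U(y)|\le Cg[y]$. By (2.6),

$$|\mathbb E_qy^T\psi|\le6R\sqrt{\mathcal C(q)+1}\le\mathcal C(q)/2+C.$$

So $\Phi(q;y)\ge\mathcal C(q)/2-C(1+g[y])$, while $\Phi(q^\circ;y)\le C(1+g[y])$. This proves the first claims. For (2.9), evaluate a nearly optimal $q$ for one point at the other point, and use (2.6) and (2.7).

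If $\|y-\theta\|_2\le1/(3A)$, then $\Omega\succeq I/(2A)$ on the segment from $\theta$ to $y$. Condition 3 gives $F(\theta)-F(y)\le\mathcal E(\theta)+\chi(y)-\chi(\theta)$, and Taylor's formula for $\chi$ gives (2.10). Otherwise, (2.9) and $\|\nabla\chi(\theta)\|_\infty\le A$ show that

$$F(\theta)-F(y)-\nabla\chi(\theta)^T(y-\theta)\le C\le9A^2C\|y-\theta\|_2^2. \qquad\square$$

Fix $\theta_0\in\Theta_0$ and $0<r\le2R$. Let $\mathcal V$ be the set of $2d$ vertices of $\mathbb B(r)$. The next lemma adapts the fact that a semiconcave function is differentiable at a minimum (Cannarsa and Sinestrari, 2004).

**Lemma 2.4.** *The derivatives $\dot f_j=\partial_jf(x;\theta_0)$ exist almost surely and have sub-exponential norm at most $C$. For $z\in\mathcal V$, the function*

$$H^0_z=Ar^2/2-\{f(\theta_0+z)-f(\theta_0)-z^T\dot f\}$$

*is nonnegative, and $P(H_z^0)^m\le m!\,C^mr^{m+1/2}$ for $m\ge2$.*

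*Proof of Lemma 2.4.* The pure second derivatives of $T$ are at most $A$. Hence $f-A\theta_j^2/2$ is concave in $\theta_j$, and the one-sided derivatives of $f$ at $\theta_0$ satisfy $\dot f_j^-\ge\dot f_j^+$. By (2.9) they are sub-exponential, and dominated convergence applies to the difference quotients.

Inequality (2.10) at $\theta=\theta_0$ gives $P\dot f_j^+\ge-\partial_j\chi(\theta_0)\ge P\dot f_j^-$. The two derivatives therefore agree almost surely, and $P\dot f=-\nabla\chi(\theta_0)$.

Concavity gives $H_z^0\ge0$, and (2.10) gives $PH^0_z\le Cr^2$. By (2.9), $H_z^0$ has sub-exponential norm at most $Cr$. The moment bound follows from $P(H_z^0)^m\le\{PH_z^0\cdot P(H_z^0)^{2m-1}\}^{1/2}$. □

**Part III: Random rounding.** We use Maurey's sampling method (Pisier, 1981), which Barron et al. (2008) applied to penalized likelihoods. Successive sample sizes are coupled as in antithetic multilevel Monte Carlo (Giles and Szpruch, 2014).

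Let $k$ range over $1,2,4,\dots$ and put $v_k=r^2/k$. For $z=(z_1,\dots,z_{2k})\in\mathcal V^{2k}$ and independent uniform signs $\varepsilon_i$, set

$$
y_z=\theta_0+\frac1{2k}\sum_{i=1}^{2k}z_i,\qquad u_i=\frac{z_{2i-1}-z_{2i}}{2k},\qquad \xi=\sum_{i=1}^k\varepsilon_iu_i,
$$

$$
\delta_zf=\mathbb E_\varepsilon f(y_z+\xi)-f(y_z).
$$

The vector $y_z+\xi-\theta_0$ is the average of $k$ vertices, one chosen from each pair.

Given $\theta\in\theta_0+\mathbb B(r)$, let $Z_1,Z_2,\dots$ be i.i.d. on $\mathcal V$ with mean $\theta-\theta_0$. Put $Y_k=\theta_0+k^{-1}\sum_{i\le k}Z_i$ and $Z^{(k)}=(Z_1,\dots,Z_{2k})$. Below, $\mathbb E$ without a subscript averages over these auxiliary variables and the signs.

For $z=Z^{(k)}$ we have $y_z=Y_{2k}$, and $y_z+\xi$ has the law of $Y_k$. Also $\mathbb E\|Y_k-\theta\|_2^2\le v_k$. Since $f$ is continuous in the parameter, telescoping gives

$$
f(\theta)=\mathbb Ef(Y_k)-\sum_{k'\ge k}\mathbb E\,\delta_{Z^{(k')}}f. \tag{2.11}
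$$

The same identity holds for the continuous functions $F$ and $Df$.

Let $j(i)$ be the nonzero coordinate of $z_i$, and define

$$
W_z=\frac1{2k}\sum_{i=1}^{2k}g_{j(i)},\qquad G_z=g[\theta_0]+\Big(\frac1{2k}\sum_{i=1}^{2k}g_{j(i)}^2\Big)^{1/2}.
$$

Then $1\le W_z\le G_z$, and $\|G_z\|_{P,6}\le C$ by Minkowski's inequality. Both $g[y_z]$ and $g[y_z+\xi]$ are at most $CG_z$.

Finally, put $\gamma=1\vee r^{-1/2}$. Considering $r\le1$ and $r>1$ separately shows that $\|\gamma\xi\|_1\le2R$ and $y_z+\gamma\xi\in\mathbb B(3R)$.

The optimal $q$ at $y_z+\xi$ can react to all $k$ signs. The next lemma shows that its bounded divergence from $\pi$ limits what it gains by doing so. This use of the entropy inequality follows Russo and Zou (2016).

**Lemma 2.5.** *There is $C_*=C_*(A,R)$ such that, for every $x$, $k$ and $z\in\mathcal V^{2k}$,*

$$
-C\sqrt{v_k}\,G_z^2\le\delta_zf\le C_*v_kW_z, \tag{2.12}
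$$

$$
-\delta_zf\le\gamma^{-1}\{f(y_z)-\mathbb E_\varepsilon f(y_z+\gamma\xi)\}+C\gamma v_kG_z^2. \tag{2.13}
$$

*Proof of Lemma 2.5.* Drop the subscripts $z$ and $k$, and write $M=M_y$. Since $\|u_i\|_1\le r/k$ and $\sum_ig[u_i]\le rW$, (2.8) gives, for all $h$,

$$\mathbb E_\varepsilon\|M\xi\|_2^2=\sum_i\|Mu_i\|_2^2\le CvW.$$

For fixed $q$, the linear term in (2.8) has mean zero over $\varepsilon$. Hence $\mathbb E_\varepsilon f(y+\xi)\le\Phi(q;y)+C_*vW$. Taking the infimum over $q$ proves the upper bound in (2.12).

For the other bounds, fix $\iota\in(0,1)$ and choose $q_\varepsilon$ with $\Phi(q_\varepsilon;y+\xi)\le f(y+\xi)+\iota$. By Lemma 2.3, $\mathrm{KL}(q_\varepsilon\|\pi)\le CG$. Write $\bar{\mathbb E}=\mathbb E_\varepsilon\mathbb E_{q_\varepsilon}$.

For vectors $w_i$ with $\sum_i\|w_i\|_2^2=1$ and a standard Gaussian vector $\Gamma$,

$$
\mathbb E_\varepsilon e^{\|\sum\varepsilon_iw_i\|_2^2/4}=\mathbb E_\Gamma\mathbb E_\varepsilon e^{\sum\varepsilon_i\Gamma^Tw_i/\sqrt2}\le\mathbb E_\Gamma e^{\sum(\Gamma^Tw_i)^2/4}\le\sqrt2 .
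$$

The last step is Jensen's inequality with weights $\|w_i\|_2^2$. Now let the $w_i(h)$ be arbitrary vectors that do not depend on $\varepsilon$. Apply the entropy inequality to each $q_\varepsilon$, then average using concavity of the logarithm. With $0/0=0$, this gives

$$
\bar{\mathbb E}\,\frac{\|\sum_i\varepsilon_iw_i(h)\|_2^2}{\sum_i\|w_i(h)\|_2^2}\le CG. \tag{2.14}
$$

The choice $w_i=Mu_i$ yields $\bar{\mathbb E}\|M\xi\|_2^2\le CvG^2$.

Next take $w_i=u_i^T\nabla T(y)$. By (2.6) and (2.7), $\bar{\mathbb E}\sum_iw_i^2\le CvG^2$. Cauchy–Schwarz and (2.14) then give $\bar{\mathbb E}|\xi^T\nabla T(y)|\le C\sqrt v\,G^{3/2}$. Since $f(y)\le\Phi(q_\varepsilon;y)$,

$$
-\delta f\le\iota+\bar{\mathbb E}\{T(y)-T(y+\xi)\}\le\iota+C\sqrt v\,G^{3/2}+CvG^2 .
$$

Let $\iota\to0$ and use $v\le2R\sqrt v$ to complete (2.12).

For (2.13), apply (2.8) to $\xi$ and to $\gamma\xi$. The linear terms cancel, leaving

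$$
T(y+\xi)\ge(1-\gamma^{-1})T(y)+\gamma^{-1}T(y+\gamma\xi)-C\gamma\|M\xi\|_2^2 .
$$

Integrate under $q_\varepsilon$, add $\mathcal C(q_\varepsilon)$, and average over $\varepsilon$. This gives

$$
\iota+\mathbb E_\varepsilon f(y+\xi)\ge(1-\gamma^{-1})f(y)+\gamma^{-1}\mathbb E_\varepsilon f(y+\gamma\xi)-C\gamma vG^2 .
$$

Letting $\iota\to0$ proves (2.13). □

Define $H_z=C_*v_kW_z-\delta_zf$. By (2.12),

$$H_z\ge0,\qquad \|H_z\|_{P,3}\le C\sqrt{v_k}.$$

These bounds alone would cost $\tau r$ at each of about $\log n$ scales. We improve them through the optimality of $\theta_0$: a large mean of $H_z$, magnified by (2.13), would push the population risk below its minimum.

**Lemma 2.6.** *If $\theta\in\Theta$ and $\|\theta-\theta_0\|_1\le r$, then*

$$
\mathbb E\|H_{Z^{(k)}}\|_{P,2}\le C\,v_k^{3/8}\big\{\mathcal E(\theta)/\gamma+\gamma v_k\big\}^{1/4}.
$$

*Proof of Lemma 2.6.* By (2.11) and (2.12), $\mathbb EF(Y_{2k})\le F(\theta)+Cv_k$. The random point $Y=Y_{2k}+\gamma\xi$ has mean $\theta$, and $\mathbb E\|Y-\theta\|_2^2\le2\gamma^2v_k$. Averaging (2.10) gives

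$$F(\theta)-\mathbb EF(Y)\le\mathcal E(\theta)+C\gamma^2v_k.$$

Integrate (2.13) under $P$, average over $Z^{(k)}$, and insert these two bounds. The result is

$$\mathbb E\,PH_{Z^{(k)}}\le\mathcal E(\theta)/\gamma+C\gamma v_k.$$

Now use $\|H\|_{P,2}\le\|H\|_{P,1}^{1/4}\|H\|_{P,3}^{3/4}$ and Jensen's inequality. □

**Part IV: Summing the scales.** Consider the radii $r=2R\,2^{-i}$ with $0\le i\le\lceil\log_2(1/\tau)\rceil$. There are at most $3\log n$ of them, and the smallest lies in $[\tau,2R\tau]$. Fix one of them and one $\theta_0$.

Apply Bernstein's inequality with $u=6\kappa$, using Lemma 2.4. Except with probability $e^{-4\kappa}$,

$$
\max_j|Dg_j|\le C\tau,\qquad \max_{z\in\mathcal V}(-DH_z^0)\le C(\tau r^{5/4}+\tau^2r)\le C\tau r^{5/4}. \tag{2.15}
$$

Next apply the lower tail inequality with $u=6k\kappa$ to every $H_z$, $z\in\mathcal V^{2k}$. The total failure probability is at most $\sum_k(2d)^{2k}e^{-6k\kappa}\le2e^{-4\kappa}$. We also always have $DH_z\le PH_z\le\|H_z\|_{P,2}$. Thus, simultaneously for all $k$ and $z$,

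$$
DH_z\le\min\{1,\tau\sqrt{12k}\}\,\|H_z\|_{P,2}. \tag{2.16}
$$

These events do not depend on $\theta$. They hold for all radii and all $\theta_0$, except with probability $9N(\log n)e^{-4\kappa}\le e^{-t}/2$.

Take $\theta\in\Theta$, and let $r$ be the smallest of the radii with $r\ge\|\theta-\theta_0\|_1$. Identity (2.11) for $Df$, started at $k=1$, reads

$$
V_n(\theta)-V_n(\theta_0)-\zeta^T(\theta-\theta_0)=-\mathbb E\,DH^0_{Z_1}+\sum_k\mathbb E\big\{DH_{Z^{(k)}}-C_*v_kDW_{Z^{(k)}}\big\}.
$$

By (2.15), the terms with $H^0$ and $W$ contribute at most $C\tau r^{5/4}+C\tau r^2$. By (2.16) and Lemma 2.6, the remaining terms contribute at most

$$
\begin{aligned}
&C\,r^{3/4}\Big(\frac{\mathcal E(\theta)}\gamma\Big)^{1/4}\sum_k\min\{1,\tau\sqrt k\}\,k^{-3/8}+C\tau r(\gamma r)^{1/4}\sum_kk^{-1/8}\\
&\qquad\le C\gamma^{-1/4}(\tau r)^{3/4}\mathcal E(\theta)^{1/4}+C\tau r(\gamma r)^{1/4}.
\end{aligned}
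$$

Here the sums run over powers of two, and the first is geometric on each side of $k=\tau^{-2}$. We have $\gamma^{-1/4}\le r^{1/8}$, $(\gamma r)^{1/4}\le Cr^{1/8}$ and $r\le2R(\|\theta-\theta_0\|_1+\tau)$. This proves (2.4).

Lemma 2.4 gives $\sigma\le C$. Since $\sigma\ge1$, each centered $\dot f_j$ satisfies Bernstein's moment condition with $V=\sigma^2$ and $b=C$. Taking $u=\kappa$ proves the bound on $\|\zeta\|_\infty$, except with probability $2dNe^{-\kappa}\le e^{-t}/2$. This completes (b).

In (2.4) we have $r\le2R+1$. By Young's inequality, its right side is at most $\mathcal E(\theta)/2+C\tau(\|\theta-\theta_0\|_1+\tau)$. This proves (a) for the free loss. □

The constant in (2.5) depends on $R$, which matters when $\|\theta_0\|_1$ grows with $s$. The factor $r^{1/8}$ in (2.4) lets us move this dependence into the sample size requirement.

**Corollary 2.7.** *Consider the free loss under Conditions 1–3, and let $\hat\theta$ be the estimator in (2.5). Suppose that (2.1) holds with a constant $C_1$ in place of $C_0$ for every pair $\theta\in\Theta$, $\theta_0\in\Theta_0$ with $\|\theta-\theta_0\|_1\le r_1$. There is $C'=C'(A,R)$ such that the following holds whenever*

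$$C'(1+C_0^2s)\,\tau\le r_1\le1/C'.$$

*With probability at least $1-e^{-t}$, any minimizer $\tilde\theta$ of $P_n\bar l+8\sigma\tau\|\theta\|_1$ over $\{\theta\in\Theta:\|\theta-\hat\theta\|_1\le r_1/2\}$ satisfies*

$$
\mathcal E(\tilde\theta)\le16\,\sigma^2(1+64\,C_1^2s)\,\frac{\kappa}{n}.
$$

*Proof of Corollary 2.7.* Work on the event of Theorem 2.2, and apply the symmetry from Theorem 2.1 to both estimators. For large $C'$, that theorem gives $\|\hat\theta-\theta_0\|_1\le r_1/2$. So $\theta_0$ is feasible for the refit, and $\|\tilde\theta-\theta_0\|_1\le r_1$.

Enlarging $C'$ makes $\|\zeta\|_\infty\le\frac32\sigma\tau$. It also makes the remainder in (2.4) at most $(\tau r+\mathcal E(\theta))/4$ on $\Theta\cap(\theta_0+\mathbb B(r_1))$. Hence (2.2) holds on this set with $\lambda_0=2\sigma\tau$. Repeat the proof of Theorem 2.1 with $\rho_1=\rho_2=8\sigma\tau$. Since $a_3=0$, we may take $\Lambda^2=64\sigma^2\tau^2s$. □

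For the exact likelihood in a correctly specified model, $\dot f_j=\mathbb E[\partial_jT\mid x]$. The complete-data variances then give $\sigma^2\le2A^2$, whatever the size of the weights.

A standard Fano argument shows that the order $s\log d/n$ cannot be improved in general when $d$ is polynomial in $p$.

**Proposition 2.8.** *Let $\pi\in\mathcal Q$, $\mathcal C(\pi)=0$, $\Omega_{bb}=1$ and $\Theta=\{\beta=0,\ \|\omega\|_1\le1/2\}$. For the free loss, each model law with $\theta_0\in\Theta$ satisfies Conditions 1–3 with $N=R=1$, $A=3$ and $C_0^2=9/2$, provided $|\varphi|\le1$.*

*If $p$ exceeds an absolute constant, $1\le s\le p$ and $s^2\log p\le n$, then for every $\Theta$-valued estimator there is an $s$-sparse $\theta_0\in\Theta$ under which $\mathcal E(\hat\theta)\ge c\,s\log p/n$ with probability at least $1/2$. The constant $c>0$ is absolute.*

*Proof of Proposition 2.8.* On $\Theta$, the loss is the Gaussian negative log-likelihood, and the eigenvalues of $\Omega$ lie in $[1/2,3/2]$. Taylor's formula for $\log\det$ gives

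$$
\tfrac29\|\omega-\omega_0\|_2^2\le\mathcal E(\theta)=\mathrm{KL}(P_{\theta_0}\|P_\theta)\le2\|\omega-\omega_0\|_2^2 .
$$

Outside $\Theta$, the loss is at least the negative log-likelihood, so $\theta_0$ is an unconstrained minimizer. The conditions follow.

By the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4), for $s\le m/8$ there are $J$ vectors in $\{0,1\}^m$ with $s$ ones, pairwise Hamming distances at least $s/2$, and $\log J\ge(s/8)\log(1+m/(2s))$. With $m=p(p-1)/2$ and $p$ large, $\log J\ge(s/16)\log p$.

Multiply these vectors by $b=\sqrt{\log p/(256n)}$. The resulting parameters lie in $\Theta$, and their $n$-sample divergences are at most $4nsb^2\le(\log J)/4$. By Fano's inequality, every test among them has maximal error probability at least $3/4-\log2/\log J\ge1/2$. The nearest-point test can err only if $\|\hat\omega-\omega_0\|_2^2\ge sb^2/8$, and in that case $\mathcal E(\hat\theta)\ge sb^2/36$. □

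As in the source, the upper bounds concern global minimizers. They do not cover the iterates of an EM algorithm or unbounded activations, and the margin condition is assumed for the fast rates.

## References

Anonymous (n.d.). Untitled manuscript on $\ell_1$-penalized variational estimation in nonlinear Gaussian belief networks.

Barron, A. R., Huang, C., Li, J. Q., and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*.

Beyhum, J. and Portier, F. (2022). High-dimensional nonconvex LASSO-type M-estimators. arXiv:2204.05792.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cannarsa, P. and Sinestrari, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

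Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.

Frey, B. J. and Hinton, G. E. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.*, 11:193–213.

Giles, M. B. and Szpruch, L. (2014). Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.*, 24:1585–1620.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *COLT*.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1).

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46:2747–2774.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

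Ranganath, R., Tran, D., and Blei, D. M. (2016). Hierarchical variational models. In *ICML*.

Rigollet, P. and Hütter, J.-C. (2023). High-dimensional statistics. arXiv:2310.19244.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test*, 19:209–256.

Tang, R. and Yang, Y. (2021). On empirical Bayes variational autoencoder: an excess risk bound. In *COLT*.

van de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. *J. Statist. Plann. Inference*, 143:1001–1012.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. *J. Comput. Graph. Statist.*, 28:778–789.

Zekhnini, I., Escande, P., and Iutzeler, F. (2026). Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755.
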